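# The Sharp Sampling Threshold for Sparse Quaternionic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many uniform random points on the torus are needed to recover a fixed quaternionic trigonometric polynomial, with at most $M$ non-zero coefficients out of $d$, by $\ell_1$-minimization. Suppose that no row or column of the frequency square carries more than $\Delta$ of them, where $M/\sqrt d\le\Delta\le\min\{M,\sqrt d\}$. If $M/\log d\to\infty$ and $M\le d^{1-\beta}$ for a fixed $\beta>0$, the worst-case threshold is
$$(1+o(1))\,M\Big(\tfrac12\log\frac dM+\log^+\frac{\Delta}{\sqrt M}\Big).$$
For all $M$ and $d$, $(\frac12+\delta)M\log d+C_\delta M\log(2/\epsilon)$ samples recover a fixed signal with probability at least $1-\epsilon$. The constant $\frac12$ is optimal.

## 1 Introduction

Quaternions allow the three channels of a color image to be treated as one function, and compressed sensing allows a function with a sparse expansion to be found from few of its values. Gomes, Hartmann and Kähler [14] joined these ideas for the atoms $e^{\mathbf Ikx}e^{\mathbf Jly}$. Their main theorem states that $\ell_1$-minimization recovers a fixed $M$-sparse combination of $d$ such atoms from $CM\log(d/\epsilon)$ random samples, with an unspecified constant $C$. It is the analogue of the complex theorems of Candès, Romberg and Tao [8] and Rauhut [19]. In this paper we replace the bound by the exact first-order threshold, in the range stated in the abstract. The threshold depends on the shape of the spectrum. A typical atom spreads over four real dimensions, but near the peaks of a signal a whole line of atoms can be nearly confined to two. This produces the term $\log^+(\Delta/\sqrt M)$.

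Candès and Plan [7] obtained the order $M\log d$ for general incoherent measurements. Badeńska and Błaszczyk [3,4] developed the restricted isometry property (RIP) over the quaternions and proved it for Gaussian matrices. For discrete Fourier matrices, Burstein, Iosevich and Krause [6] lowered the RIP bound of [16] to the order $M\log(2M)\log(2ed/M)$. RIP bounds cover all signals at once, which our results do not, but they do not locate a threshold. Sharp constants are known for matrices with independent entries [2,11]. Chen et al. [10] proved the Gaussian phase transition for subsampled bounded real and complex transforms, for random supports and phases and with $M$ proportional to $d$. We know of no earlier sharp threshold for quaternionic Fourier sampling.

Our upper bound holds for every prescribed support and sign pattern, and it is stable under noise up to a factor $\log^3d$. As in the golfing scheme of Gross [15], we build a dual vector from independent batches of samples. The main new steps are an exponential moment estimate that separates two kinds of frequencies, and a lower frame bound from $\gamma M\log d$ points with $\gamma$ arbitrarily small. The converse combines classical Riesz products with a truncated second moment argument. No result of [14] is used.

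## 2 Preliminaries

### 2.1 Quaternionic Exponentials

The algebra $\mathbb H$ has the real basis $1,\mathbf I,\mathbf J,\mathbf K$, with $\mathbf I^2=\mathbf J^2=-1$ and $\mathbf{IJ}=-\mathbf{JI}=\mathbf K$. Put $\langle p,q\rangle=\operatorname{Re}(p\bar q)$, so that $\langle up,q\rangle=\langle p,\bar uq\rangle$. Let $\operatorname{sgn}q=q/|q|$ and $\operatorname{sgn}0=0$. All subspaces, dimensions and operators below are real.

**Lemma 2.1** *Let $a,w\in\mathbb H$, $|a|=1$, $\lambda\in\mathbb R$, and $Y=\langle e^{\mathbf I\theta}e^{\mathbf J\phi}a,w\rangle$. The mean of $e^{\lambda Y}$ over either one of the angles is at most $e^{\lambda^2|w|^2/4}$. Its mean over both is at most $e^{\lambda^2|w|^2/8}$.*

*Proof* The mean of $e^{u\cos\theta}$ is at most $e^{u^2/4}$. In each angle $Y$ is a sinusoid of amplitude at most $|w|$, which gives the first claim. If $w\bar a$ has components $w_0,\dots,w_3$, then
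$$2Y=(w_0-w_3)\cos(\theta+\phi)+(w_1+w_2)\sin(\theta+\phi)+(w_0+w_3)\cos(\theta-\phi)+(w_1-w_2)\sin(\theta-\phi).$$
Thus $Y$ is a sum of two sinusoids in the independent uniform angles $\theta\pm\phi$. Their squared amplitudes add up to $|w|^2/2$. $\square$

### 2.2 Probabilistic Tools

Besides the scalar inequalities of Chernoff and Hoeffding we use four results.

**(T1)** (Talagrand's inequality in the form of [5].) Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in a Euclidean space and let $\mathcal B$ be a bounded symmetric set. Suppose $|\langle\xi_1,b\rangle|\le U$ and $n\mathbb E\langle\xi_1,b\rangle^2\le V$ for $b\in\mathcal B$. Then $Z=\sup_{b\in\mathcal B}\langle\sum\xi_i,b\rangle$ satisfies
$$\mathbb P(Z\ge\mathbb EZ+u)\le\exp\Big(-\frac u{2U}\log\Big(1+\frac{uU}{V+2U\,\mathbb EZ}\Big)\Big).$$

**(T2)** ([22, Theorem 1.1].) Let $G$ be a sum of independent positive semidefinite operators of norm at most $R$ on an $n$-dimensional space, with $\mathbb EG=\mathrm{Id}$. Then $\mathbb P(\lambda_{\min}(G)\le\frac12)\le ne^{-1/(8R)}$, and $\mathbb P(\|G\|\ge B)\le n(e/B)^{B/R}$ for $B\ge e$.

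**(T3)** ([13].) Consider a real martingale starting at $0$, with increments bounded by $b$ and conditional variances summing to at most $V$. Its final value exceeds $u$ in modulus with probability at most $2\exp(-u^2/(2V+2bu/3))$.

**(T4)** ([17, Theorem 1.4] with Dudley's bound.) Let $\mathcal B$ be a bounded symmetric set of matrices, with covering numbers $\mathcal N(u)$ in the operator norm. For a vector $\zeta$ of independent random signs,
$$\mathbb E\sup_{B\in\mathcal B}\|B\zeta\|_2\le C\sup_{B\in\mathcal B}\|B\|_F+C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du .$$

## 3 Sparse Sampling of Quaternionic Signals

### 3.1 The Setting

Let $\rho\in\mathbb N$, $\Lambda=[-\rho,\rho]^2\cap\mathbb Z^2$ and $d=(2\rho+1)^2$. The torus $[0,2\pi)^2$ carries its normalized measure. For $t=(k,l)$ and $z=(x,y)$ put $\Psi_t(z)=e^{\mathbf Ikx}e^{\mathbf Jly}$. Integrating first in $x$ shows $\int\overline{\Psi_t}\Psi_{t'}=\delta_{tt'}$.

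We identify $h\in\mathbb H^\Lambda$ with the polynomial $h(z)=\sum_t\Psi_t(z)h_t$. We write $\|h\|_1=\sum|h_t|$, $\|h\|_2^2=\sum|h_t|^2=\int|h|^2$ and $\|h\|_\infty=\sup_z|h(z)|$. The restriction of the coefficients to $S$ is $h_S$, and $\Pi_S$ is the space of polynomials with coefficients supported in $S$. By a dimension count, $\Pi_\Lambda$ consists of all $\mathbb H$-valued trigonometric polynomials of degree at most $\rho$ in each variable.

Throughout, $X=\{z_1,\dots,z_N\}$ consists of independent uniform points, and $\|h\|_X^2=|X|^{-1}\sum_{z\in X}|h(z)|^2$. We say that $f$ is *recovered* if it is the unique solution of the basis pursuit problem
$$\min\|h\|_1\quad\text{s.t.}\quad h\in\Pi_\Lambda,\quad h(z_i)=f(z_i),\ i=1,\dots,N.\tag{3.1}$$

Let $\mathcal T(M,\Delta)$ be the family of sets $T\subset\Lambda$ with $|T|\le M$ and at most $\Delta$ points on each horizontal and each vertical line. Positive integers $M,\Delta$ are *admissible* if $M/\sqrt d\le\Delta\le\min\{M,\sqrt d\}$. For any other pair, one parameter can be lowered without changing the family. Define
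$$L=L(M,\Delta)=\frac12\log\frac dM+\log^+\frac\Delta{\sqrt M}=\max\Big\{\frac12\log\frac dM,\ \log\frac{\Delta\sqrt d}M\Big\}.$$
For admissible pairs $0\le L\le\frac12\log d$.

### 3.2 The Threshold for Basis Pursuit

**Theorem 3.1** *For every $\delta\in(0,1)$ there are $C,\alpha,d_0>0$ with the following property. Let $d\ge d_0$, let $M,\Delta$ be admissible, and fix $T\in\mathcal T(M,\Delta)$ and $f\in\Pi_\Lambda$. If*
$$N\ge M\big(L(M,\Delta)+\delta\log d\big),$$
*then with probability at least $1-e^{-\alpha N/M}$ every $f^\sharp\in\Pi_\Lambda$ with $\|f^\sharp\|_1\le\|f\|_1$ satisfies*
$$\|f-f^\sharp\|_2\le C\log^3d\,\Big(\|f-f^\sharp\|_X+\frac{\|f_{T^c}\|_1}{\sqrt M}\Big).\tag{3.2}$$
*In particular, if $f\in\Pi_T$, then $f$ is recovered.*

The next version needs no information on the shape of the support. It contains Theorem 3.2 of [14].

**Theorem 3.2** *For every $\delta\in(0,1)$ there is $C_\delta$ such that the following holds for all $1\le M\le d$ and $\epsilon\in(0,1)$. A fixed $f\in\Pi_\Lambda$ with at most $M$ non-zero coefficients is recovered with probability at least $1-\epsilon$ if*
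$$N\ge M\log\frac d{\max\{M,\sqrt d\}}+\delta M\log d+C_\delta M\log\frac2\epsilon .$$

For the converse put $\Lambda_\delta=\Lambda\cap[-(1-\delta)\rho,(1-\delta)\rho]^2$.

**Theorem 3.3** *Fix $\delta\in(0,\frac12)$, and let $d\to\infty$ and $M/\log d\to\infty$. In each of the following cases, with probability $1-o(1)$, $f$ is not a minimizer of (3.1).*

*(a) $T\subset\Lambda_\delta$ is any set of size $M$, the coefficients of $f\in\Pi_T$ are independent random signs, and $N\le M(\frac12\log\frac dM-\delta\log d)$.*

*(b) $M,\Delta$ are admissible, $f$ is a suitable fixed polynomial with support in $\mathcal T(M,\Delta)$, and $N\le M(L(M,\Delta)-\delta\log d)$.*

If also $M\le d^{1-\beta}$, then $L\ge\frac\beta2\log d$, so the worst-case threshold is $(1+o(1))ML$. Taking $\Delta=M\le\sqrt d$ shows that the constant $\frac12$ in front of $M\log d$ cannot be lowered.

Our last theorem treats the random support model of [14, Theorem 3.3].

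**Theorem 3.4** *Fix $\delta\in(0,\frac12)$. Let $T$ contain each point of $\Lambda$ independently with probability $\tau$, put $M=\tau d$, and let $d\to\infty$ and $M/\log d\to\infty$. Let $f\in\Pi_T$, with $(T,f)$ independent of $X$.*

*If $N\ge M(\frac12\log\frac1\tau+\delta\log d)$, then $f$ is recovered with probability $1-o(1)$. If $N\le M(\frac12\log\frac1\tau-\delta\log d)$ and the coefficients on $T$ are independent random signs, then $f$ is recovered with probability $o(1)$.*

## 4 Proof of the Main Theorems

Constants $C,c>0$ may change from line to line. They depend only on fixed parameters such as $\delta,\eta,\gamma,\kappa$, and $d$ is large in terms of these. "With high probability" (w.h.p.) means with probability at least $1-d^{-c}$. We use the operator
$$(G_Xh)_t=\frac1{|X|}\sum_{z\in X}\overline{\Psi_t(z)}h(z),$$
for which $\mathbb EG_X=\mathrm{Id}$ and $\langle G_Xh,h\rangle=\|h\|_X^2$. Note that $\|u\|_\infty^2\le|S|\,\|u\|_2^2$ for $u\in\Pi_S$.

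### 4.1 Analysis of the First Dual Vector

Let $M,\Delta$ be admissible, $T\in\mathcal T(M,\Delta)$, and $\sigma\in\Pi_T$ with $|\sigma_t|\le1$. The polynomial $g=\sigma/M$ satisfies
$$\|g\|_\infty\le1,\qquad\|g\|_2^2\le\frac1M,\qquad\int|g|^2dx\le\frac\Delta M,\qquad\int|g|^2dy\le\frac{2\Delta}M.\tag{4.1}$$
For the last two bounds, note that terms with different $k$ are orthogonal in $x$, and terms with different $|l|$ are orthogonal in $y$.

**Lemma 4.1** *Let $\eta\in(0,1)$, $|a|=1$, and*
$$m_\lambda(t)=\int\exp\Big(\lambda\langle\Psi_ta,g\rangle-\frac\lambda2|g|^2\Big)dz .$$
*The inequality $m_\lambda(t)\le1+\eta/M$ fails for at most $CM$ points $t\in\Lambda$ if $\lambda=2$, and for at most $C\Delta\sqrt d$ points if $\lambda=4$.*

*Proof* For $|w|\le1$ and $Y$ as in Lemma 2.1 put
$$F(\theta,\phi,w)=e^{\lambda Y-\lambda|w|^2/2}-1-\lambda Y .$$
For $t\notin T$ orthogonality gives $m_\lambda(t)-1=\int F(kx,ly,g(z))\,dz$. The function $F$ and its angular derivatives up to order four are $O(|w|^2)$. Hence its Fourier coefficients in $(\theta,\phi)$ satisfy
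$$|F_{\alpha\beta}(w)|\le\frac{C|w|^2}{(1+\alpha^2)(1+\beta^2)}.$$
Group the terms according to which of $\alpha,\beta$ vanish:
$$m_\lambda(t)-1=\sum_{\alpha,\beta\in\mathbb Z}\int F_{\alpha\beta}(g(z))e^{i(\alpha kx+\beta ly)}dz=\Gamma_0+\Gamma_1(k)+\Gamma_2(l)+\Gamma_3(k,l).$$
Apply Bessel's inequality for each $(\alpha,\beta)$ and sum. With (4.1) this gives
$$\sum_{k,l}|\Gamma_3|^2\le C\int|g|^4\le\frac CM,\qquad\sum_k|\Gamma_1|^2\le C\int\Big(\int|g|^2dy\Big)^2dx\le\frac{C\Delta}{M^2},$$
and the same bound for $\Gamma_2$ as for $\Gamma_1$. So $|\Gamma_3|>\eta/(3M)$ at no more than $CM$ points. Also, $|\Gamma_1|$ or $|\Gamma_2|$ exceeds $\eta/(3M)$ on no more than $C\Delta$ lines. For $\lambda=4$, Lemma 2.1 gives $\Gamma_0\le0$, and the claim follows from $M\le\Delta\sqrt d$.

For $\lambda=2$, let $F_1(\theta,w)$, $F_2(\phi,w)$ and $F_0(w)$ be the means of $F$ over $\phi$, over $\theta$, and over both. Lemma 2.1 gives $F_1,F_2\le0$ and $F_0\le e^{-|w|^2/2}-1\le-|w|^2/3$. Therefore
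$$\tilde F=F-F_1F_2/F_0\qquad(\tilde F=0\text{ at }w=0)$$
is a majorant of $F$ with the same bounds on its angular derivatives. Its mean over each angle is zero. The expansion above, applied to $\tilde F$, thus contains only the term $\Gamma_3$. $\square$

**Lemma 4.2** *Let $\delta\in(0,1)$ and $\eta=\delta/40$. There is $C_1=C_1(\delta)\ge1$ such that the following holds for every fixed $\kappa>0$. If $|X|\ge M(L+\delta\log d)$ and $p=G_X\sigma$, then w.h.p. $\|\sigma\|_X^2\le2M$ and there is $S\supset T$ with*
$$M\le|S|\le C_1M,\qquad\|(\sigma-p)_S\|_2\le\kappa\sqrt M,\qquad|p_t|\le1-\eta\quad(t\notin S).$$

*Proof* Write $|X|=KM$, so that $p_t=K^{-1}\sum_{z\in X}\overline{\Psi_t(z)}g(z)$. By Chernoff's inequality the event $\mathcal E=\{\sum_X|g|^2\le(1+\eta)K\}$ holds w.h.p. It implies $\|\sigma\|_X^2\le2M$.

Fix a finite set of unit quaternions $a$ such that $\max_a\langle a,q\rangle\ge(1-\eta)|q|$ for all $q$. Let $S_0$ contain $T$ and all exceptions of Lemma 4.1 for these $a$ and $\lambda=2$. We can arrange $M\le|S_0|\le CM$.

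If $|p_t|>1-\eta$, then some $a$ has $u=\langle a,p_t\rangle\ge1-2\eta$ and
$$|p_t|^2\le Cu^2\le Ce^{\lambda K(u-1+2\eta)}.$$
Moreover $\mathbb E[e^{\lambda K\langle a,p_t\rangle};\mathcal E]\le e^{\lambda K(1+\eta)/2}m_\lambda(t)^{KM}$. So if $t$ is not an exception for $\lambda\in\{2,4\}$, then
$$\mathbb E\big[|p_t|^2;\ |p_t|>1-\eta,\ \mathcal E\big]\le Ce^{-(\lambda/2-11\eta)K}.$$
Put $S_1=\{t\notin S_0:|p_t|>1-\eta\}$. Use $\lambda=4$ where possible and $\lambda=2$ elsewhere. The definition of $L$ gives
$$\mathbb E\big[\|p_{S_1}\|_2^2;\mathcal E\big]\le Cde^{-(2-11\eta)K}+C\Delta\sqrt d\,e^{-(1-11\eta)K}\le CMd^{-\delta/2}.$$
Hence w.h.p. $\|p_{S_1}\|_2^2\le Md^{-\delta/4}$, and then $|S_1|\le M$.

Finally let $Z=\|(p-\sigma)_{S_0}\|_2$. We have $\mathbb EZ^2\le|S_0|/K$, and (T1) applies with $U=2\sqrt{|S_0|}/K$ and $V=|S_0|/K$. Thus $Z\le\kappa\sqrt M/2$ outside probability $e^{-cK}$. Take $S=S_0\cup S_1$. $\square$

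### 4.2 Analysis of the Residual

We remove the error on $S$ by a damped form of the randomized Kaczmarz iteration [21]. Correcting large off-support entries with later batches is also used in [9].

**Lemma 4.3** *Let $\eta,\gamma\in(0,1)$ and $\kappa=\gamma\eta/800$. Fix $S$ with $s=|S|\ge1$ and $r\in\Pi_S$ with $\|r\|_2\le\kappa\sqrt s$. If $|X|=n=\lceil\gamma s\log d\rceil$, then w.h.p. all $h\in\Pi_\Lambda$ satisfy*
$$\langle r,h\rangle\le d^{-\gamma/8}\sqrt s\,\|h\|_2+\frac\eta2\|h_{S^c}\|_1+\sqrt s\,\|h\|_X .$$

*Proof* Put $b=\eta/(100\log d)$, $r_0=r$ and $\varrho_i=\|r_i\|_2/\sqrt s$, where
$$\theta_i=\min\Big\{1,\frac b{\varrho_{i-1}}\Big\},\qquad w_i=\frac{\theta_i}s\,r_{i-1}(z_i),\qquad r_i=r_{i-1}-\big(\overline{\Psi_t(z_i)}w_i\big)_{t\in S}.$$
The variables $\xi_i=|r_{i-1}(z_i)|^2/(s\|r_{i-1}\|_2^2)$ lie in $[0,1]$ and have conditional mean $1/s$. If $r_{i-1}=0$, we set $w_i=0$ and $\xi_i=1/s$. Chernoff's bound gives $n/(2s)\le\sum\xi_i\le2n/s$ w.h.p.

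Direct computation shows $|w_i|\le b\sqrt{\xi_i}$ and $\varrho_i^2\le(1-\theta_i\xi_i)\varrho_{i-1}^2$. So $\varrho/b+\log\varrho$ drops by at least $\xi_i/2$ in step $i$, as long as $\varrho\ne0$. Consequently
$$\log\varrho_n\le\frac\kappa b-\frac\gamma4\log d=-\frac\gamma8\log d .$$
Let $q_t=\sum_i\overline{\Psi_t(z_i)}w_i$ for $t\in\Lambda$, so that $q_S=r-r_n$. For $t\notin S$, each real component of $q_t$ is the final value of a martingale. Its increments are at most $b$ and its total conditional variance is at most $2b^2\log d$. By (T3) with $u=\eta/4$ and a union bound, w.h.p. $|q_t|\le\eta/2$ for all $t\notin S$. Now use
$$\langle r,h\rangle=\langle r_n,h\rangle-\langle q_{S^c},h\rangle+\sum_i\langle w_i,h(z_i)\rangle$$
together with $n\sum|w_i|^2\le2n^2b^2/s\le s$. $\square$

### 4.3 Analysis of the Smallest Eigenvalue

The inequality (T2) needs a fixed multiple of $s\log s$ points to bound $G_X$ from below on $\Pi_S$. That is too many for a sharp threshold. We improve on it by using the connectedness of the torus. The next lemma is an uncertainty principle of the kind studied by Nazarov [18]. We prove it by the translation argument of Amrein and Berthier [1].

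**Lemma 4.4** *For each integer $A\ge2$ there is $\mu\in(0,1)$ such that, whenever $s=|S|\ge2A+2$, $u\in\Pi_S$ and $\|u\|_2=1$,*
$$\int\min\Big\{\frac{|u|^2}{\mu s},1\Big\}\ge\frac As .$$

*Proof* Put $J=12(A+1)$ and $\varepsilon=1/(2J)$. Define $\theta_0=1/(2A)$, $\theta_{i+1}=(\theta_i\varepsilon/J)^J/(9JA)$, and $\mu=\theta_{2JA}$. Suppose the claim fails. Then for $\theta\ge\mu$ the set $E_\theta=\{|u|^2>\theta s\}$ satisfies
$$|E_\theta|\le A/s,\qquad\int_{E_\theta^c}|u|^2\le A\theta .$$
By the pigeonhole principle, some pair $\theta=\theta_i$, $\theta'=\theta_{i+1}\ge\mu$ has $|E_{\theta'}\setminus E_\theta|\le\varepsilon/s$. Since $|u|^2\le s$, we also have $|E_\theta|\ge1/(2s)$.

Starting from $U_0=E_{\theta'}$, we construct sets $U_j$ with $|U_j|\le(A+2j\varepsilon)/s\le\frac12$ for $j\le J$. The continuous function $\zeta\mapsto|(E_\theta+\zeta)\setminus U_{j-1}|$ vanishes at $0$ and has mean at least $1/(4s)$. So it equals $\varepsilon/s$ at some $\zeta_j$. Set $U_j=U_{j-1}\cup(E_{\theta'}+\zeta_j)$.

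Let $u_j=u(\cdot-\zeta_j)$ and $v_j=u_j1_{U_j}$, so that $\|u_j-v_j\|_2^2\le A\theta'$. The functions $v_1,\dots,v_{j-1}$ vanish outside $U_{j-1}$, whereas $\int_{U_{j-1}^c}|v_j|^2\ge\theta\varepsilon$. Hence the Gram matrix of $v_1,\dots,v_J$ has determinant at least $(\theta\varepsilon)^J$. Its trace is at most $J$, so its least eigenvalue is at least $9JA\theta'$.

For a real unit vector $(a_j)$, the function $P=\sum a_ju_j$ therefore satisfies
$$\|P\|_2\ge2\sqrt{JA\theta'},\qquad\|P1_{U_J^c}\|_2\le\sqrt{JA\theta'}.$$
So the span of the $u_j$ has an orthonormal basis $P_1,\dots,P_J$ with $\int_{U_J}|P_j|^2\ge\frac34$.

Since $\mathbf Ie^{\mathbf Jly}=e^{-\mathbf Jly}\mathbf I$, all translates of $u$ lie in $\Pi_{\tilde S}$, where $\tilde S=\{(k,\pm l):(k,l)\in S\}$. Point evaluation on this space has squared Frobenius norm $4|\tilde S|\le8s$. Thus $\sum|P_j|^2\le8s$, and
$$9(A+1)=\tfrac34J\le8s|U_J|\le8(A+1),$$
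a contradiction. $\square$

**Lemma 4.5** *For $\gamma\in(0,1)$ there is $c_0>0$ with the following property. Fix $S$ with $s=|S|\ge1$ and let $|X|=2\lceil\gamma s\log d\rceil$. Then w.h.p. $\|u\|_X^2\ge c_0\|u\|_2^2$ for all $u\in\Pi_S$.*

*Proof* Split $X$ into halves $X',X''$ of size $Ks$, where $K\ge\gamma\log d$. Let $G',G''$ be the compressions of $G_{X'},G_{X''}$ to $\Pi_S$. Their summands have norm $1/K$. If $s\le d^{\gamma/16}$, the claim follows from (T2), so assume $s>d^{\gamma/16}$. By (T2) there is $B=B(\gamma)\ge e$ such that w.h.p. $\|G'\|,\|G''\|\le B$. Put $R=\mathrm{Id}-G'/B$.

*Step 1: a fixed vector.* Fix $\varepsilon>0$ and $u\in\Pi_S$ with $\|u\|_2\le1$. We claim that each of the following fails with probability at most $d^{-3}$:

(i) $\langle G'u,u\rangle\ge\mu\|u\|_2^2$, where $\mu=\mu(\gamma)>0$;

(ii) $\operatorname{dist}(Ru,W_u)\le\varepsilon$, where $W_u\subset\Pi_S$ is a deterministic subspace of dimension at most $C(\gamma,\varepsilon)$.

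For (i), normalize $u$ and take $A=\lceil24/\gamma\rceil$ in Lemma 4.4. By Chernoff's inequality, $\sum_{X'}\min\{|u|^2/(\mu s),1\}\ge AK/2\ge K$ outside probability $e^{-AK/8}\le d^{-3}$.

For (ii), note that the quadratic form $v\mapsto\int|u|^2|v|^2$ on $\Pi_S$ has trace at most $4s$. Let $W_u$ be spanned by $u$ and the eigenvectors with eigenvalue above $\nu s$. Then $\dim W_u\le1+4/\nu$. The variable
$$Z=\operatorname{dist}(G'u,W_u)=\sup_{v\perp W_u,\ \|v\|_2\le1}\ \frac1{Ks}\sum_{z\in X'}\langle u(z),v(z)\rangle$$
has $\mathbb EZ\le\mathbb E\|G'u-u\|_2\le K^{-1/2}$. Apply (T1) with $U=1/K$ and $V=\nu/K$:
$$\mathbb P(Z\ge\varepsilon)\le\exp\Big(-\frac{\varepsilon K}4\log\Big(1+\frac{\varepsilon/2}{\nu+2K^{-1/2}}\Big)\Big).$$
This is at most $d^{-3}$ for small $\nu=\nu(\gamma,\varepsilon)$ and large $d$.

*Step 2: iteration.* Let $\beta=\sqrt\gamma/32$. Choose $J$ with $(1-\mu/B)^{J/2}\le\beta/2$, and put $\varepsilon=\beta/(8J)$. Given a unit vector $u_0$, form a deterministic tree of depth $J$ with root $u_0$. The children of a node $u$ form a minimal $\varepsilon$-net of the unit ball of $W_u$. The tree has at most $C(\gamma)$ nodes. Hence (i) and (ii) hold at all nodes outside probability $Cd^{-3}$.

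Suppose they do, and that $\|G'\|\le B$, so $0\le R\le\mathrm{Id}$. Then the tree has a path $u_0,\dots,u_J$ with $\|u_{j+1}-Ru_j\|_2\le2\varepsilon$. By (i), $\|Ru_j\|_2^2\le(1-\mu/B)\|u_j\|_2^2$. It follows that
$$\|R^Ju_0\|_2\le\|u_J\|_2+2J\varepsilon\le\beta/2+4J\varepsilon=\beta .$$
Apply this to $u_0=s^{-1/2}(\overline{\Psi_t(z)}a)_{t\in S}$, for $a\in\{1,\mathbf I,\mathbf J,\mathbf K\}$ and $z$ in a regular $d\times d$ grid. These vectors are $\sqrt d$-Lipschitz in $z$. So w.h.p. $\|R^Ju_0\|_2\le2\beta$ for all $z$ on the torus.

*Step 3: the second half.* Let $W$ be spanned by the eigenvectors of $R^J$ with eigenvalue at least $\frac12$. Each $v\in W$ equals $R^Jv'$ with $\|v'\|_2\le2\|v\|_2$, and $\langle v(z),a\rangle=\sqrt s\,\langle v',R^Ju_0\rangle$. Hence $\|v\|_\infty\le8\beta\sqrt s\,\|v\|_2$.

The space $W$ is independent of $X''$. Apply (T2) on $W$, where the summands have norm at most $64\beta^2/K$. Outside probability $4/d$ we get $\|v\|_{X''}^2\ge\frac12\|v\|_2^2$ on $W$. On the invariant subspace $W^\perp$, the eigenvalues of $G'$ exceed $B/(2J)$. For $u=v+v^\perp$ we conclude
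$$\|v^\perp\|_2^2\le\frac{2J}B\|u\|_{X'}^2,\qquad\frac{\|v\|_2}{\sqrt2}\le\|u\|_{X''}+\sqrt B\,\|v^\perp\|_2 .\qquad\square$$

The next lemma plays the role of the weak RIP of [7]. Its covering argument follows [20].

**Lemma 4.6** *Under the assumptions of Lemma 4.5, w.h.p. all $h\in\Pi_\Lambda$ satisfy*
$$\|h\|_2\le C\|h\|_X+C\,\frac{\log^3d}{\sqrt s}\,\|h_{S^c}\|_1 .$$

*Proof* Write $u=h_S$, $v=h_{S^c}$ and $n=|X|$. If $s\le\log^6d$, use Lemma 4.5 and $\|v\|_2,\|v\|_X\le\|v\|_1$. Otherwise put $m=\lfloor s/\log^6d\rfloor$ and $\|v\|_*=\|v\|_2+\|v\|_1/\sqrt m$.

We use the RIP of bounded orthonormal systems [12, Theorem 12.31] in the following form. If $n\ge Cm\log^4d$, then outside probability $1/d$ every complex trigonometric polynomial $P$ with at most $8m$ frequencies, all in $\Lambda$, has $|\|P\|_X^2-\|P\|_2^2|\le\frac14\|P\|_2^2$. This covers the real components of all $2m$-sparse elements of $\Pi_\Lambda$.

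Cut $v$ into blocks of $m$ coefficients in order of decreasing modulus. The $\ell_2$-norms of the blocks sum to at most $\|v\|_*$. Polarization then gives
$$\big|\|v\|_X^2-\|v\|_2^2\big|\le\tfrac14\|v\|_*^2.\tag{4.2}$$

Next let $Z$ be the supremum of $\langle G_Xv,u\rangle$ over $u\in\Pi_S$, $v\in\Pi_{S^c}$ with $\|u\|_2,\|v\|_*\le1$. Symmetrization gives $\mathbb EZ\le\frac2n\mathbb E\sup_v\|B_v\zeta\|_2$, where $B_v$ has the columns $(\overline{\Psi_t(z_i)}v(z_i))_{t\in S}$. If $G$ is the compression of $G_X$ to $\Pi_S$, then
$$\|B_v\|_F=\sqrt{ns}\,\|v\|_X,\qquad\|B_v\|\le\sqrt{n\|G\|}\,\max_i|v(z_i)| .$$
By (T2), $\mathbb E\|G\|\le C$. By (4.2) and $\|v\|_X\le\sqrt m$, also $\mathbb E\sup_v\|v\|_X\le3$.

Each such $v$ is a convex combination of the $8d$ polynomials $\pm2\sqrt m\,\Psi_ta$ with $a\in\{1,\mathbf I,\mathbf J,\mathbf K\}$. Sample from this combination and use Hoeffding's inequality (Maurey's method). For $\varepsilon\le\sqrt m$, some average of $\lceil Cm\varepsilon^{-2}\log d\rceil$ of them is within $\varepsilon$ of $v$ on $X$. The logarithm of the covering number for $\max_i|v(z_i)|$ is therefore at most $Cm\varepsilon^{-2}\log^2d$. For $\varepsilon\le1/d$ we use instead the volume bound $4d\log(1+2\sqrt m/\varepsilon)$. The entropy integral is at most $C\sqrt m\log^2d$, and (T4) yields
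$$\mathbb EZ\le C\sqrt{s/n}+C\sqrt{m/n}\,\log^2d\le C/\sqrt{\log d}.$$
By (T1) with $U=V=s/n$, w.h.p. $Z^2\le c_0/16$. Together with Lemma 4.5 and (4.2), this gives for every $h=u+v$
$$\|h\|_X^2\ge c_0\|u\|_2^2-2Z\|u\|_2\|v\|_*+\|v\|_2^2-\tfrac14\|v\|_*^2\ge\frac{c_0}2\|u\|_2^2+\frac14\|v\|_2^2-\frac{\|v\|_1^2}m .\qquad\square$$

### 4.4 Proof of Theorem 3.1

First let $N=N_0:=\lceil M(L+\delta\log d)\rceil$. Put $\sigma_t=\operatorname{sgn}f_t$ on $T$. Take $\eta$ and $C_1$ from Lemma 4.2 with $\delta/2$ in place of $\delta$. Let $\gamma=\delta/(8C_1)$ and $\kappa=\gamma\eta/800$.

Apply Lemma 4.2 to the first $\lceil M(L+\frac\delta2\log d)\rceil$ points, obtaining $p$ and $S$, and condition on these points. At least $3\lceil\gamma|S|\log d\rceil$ points remain. Use disjoint batches of them for Lemma 4.3, with $r=(\sigma-p)_S$, and for Lemma 4.6. Each of the three batches has at least $cN$ points, so its seminorm is at most $C\|\cdot\|_X$.

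Let $h=f-f^\sharp$. From
$$\|f\|_1\ge\|f^\sharp\|_1\ge\langle\sigma,f-h\rangle+\|h_{T^c}\|_1-\|f_{T^c}\|_1$$
we obtain $\|h_{S^c}\|_1\le\langle\sigma,h\rangle+2\|f_{T^c}\|_1$. Now $\sigma=r+p-p_{S^c}$, and $\langle p,h\rangle\le C\sqrt M\|h\|_X$ by the Cauchy–Schwarz inequality on the first batch. Lemmas 4.2 and 4.3 give
$$\frac\eta2\|h_{S^c}\|_1\le Cd^{-\gamma/8}\sqrt M\,\|h\|_2+C\sqrt M\,\|h\|_X+2\|f_{T^c}\|_1 .$$
Insert this into Lemma 4.6. Since $d^{-\gamma/8}\log^3d\to0$, the term with $\|h\|_2$ can be absorbed. This proves (3.2) outside probability $d^{-c}$.

For general $N$, form $j=\lfloor N/N_0\rfloor$ disjoint blocks of $N_0$ points. Since $j\ge N/(4M\log d)$, at least half of the blocks satisfy (3.2) outside probability $2^jd^{-cj/2}\le e^{-\alpha N/M}$. These blocks contain at least $N/4$ points. So for each $h$ one of them has seminorm at most $2\|h\|_X$. $\square$

### 4.5 Proof of Theorem 3.2

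The support of $f$ lies in $\mathcal T(M,\Delta)$ for the admissible value $\Delta=\min\{M,\sqrt d\}$. For this value $L=\log(d/\max\{M,\sqrt d\})$. If $d\ge d_0$, apply Theorem 3.1 and take $C_\delta\ge1/\alpha$.

If $d<d_0$, use $\mathbb E\|G_X-\mathrm{Id}\|_F^2\le4d^2/|X|$. Each block of $\lceil8d_0^2\rceil$ points then determines all of $\Pi_\Lambda$ with probability at least $\frac12$. So $\lceil\log_2(1/\epsilon)\rceil$ blocks suffice. $\square$

### 4.6 Analysis of Truncated Riesz Products

Suppose $f$ minimizes (3.1) and has non-zero coefficients with signs $\sigma_t$ on a set $T$. The optimality condition provides $w_1,\dots,w_N\in\mathbb H$ such that
$$q_t=\sum_i\overline{\Psi_t(z_i)}w_i\quad\text{satisfies}\quad q_t=\sigma_t\ (t\in T),\qquad|q_t|\le1\ (t\in\Lambda).\tag{4.3}$$
The next lemma excludes every such vector. We write $\operatorname{av}$ for the average over $t\in\mathcal F$.

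**Lemma 4.7** *Fix $\delta\in(0,\frac12)$, $c_1>0$ and $\lambda\in\{2,4\}$, put $\eta=\delta/100$, and let $d\to\infty$. Let $T,\mathcal F\subset\Lambda_\delta$ be disjoint, with $|T|=M$. Let $\sigma\in\Pi_T$ have unimodular coefficients on $T$. Put $g=(1+\eta)\sigma/M$ and $Y_t(z)=\lambda\langle\Psi_t(z),g(z)\rangle$. Assume*

1. *$\|g\|_\infty\to0$;*
2. *$\int Y_t^2\le(1+\eta)\lambda\|g\|_2^2$ for $t\in\mathcal F$;*
3. *$\|\operatorname{av}\Psi_tY_t-g\|_2\le d^{-c_1}\|g\|_2$;*
4. *$\lambda N/(2M)\le\log(|\mathcal F|/M)-\delta\log d$.*

*Then with probability $1-o(1)$ no vector satisfies (4.3).*

*Proof* Assumption 4 implies $M\le d^{1-\delta}$ and $N\le M\log d$. Define
$$H=\frac{|\mathcal F|}Md^{-\delta/2},\qquad P_t=\prod_{i=1}^N(1+Y_t(z_i)),\qquad\pi_t=\min\{P_t,H\}.$$
Put $b=\operatorname{av}\pi_t\Psi_t$ and $h=b-g$. We will show that $\|b\|_1=1+o(1)$, and that $\langle q,h\rangle=o(1)$ for every $q$ as in (4.3). This is impossible, because $\langle q,b\rangle\le\|b\|_1$ and $\langle q,g\rangle=1+\eta$.

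*Step 1: the weights.* Since $\int Y_t=0$, we have $\mathbb EP_t=1$. Assumptions 1 and 2 and Taylor's formula give $\mathbb EP_t^{1+\eta}\le\exp(\eta(1+\eta)^5\lambda N/(2M))$. By assumption 4,
$$\mathbb E[P_t;P_t>H/2]\le(2/H)^\eta\,\mathbb EP_t^{1+\eta}\le d^{-c}.\tag{4.4}$$
In particular $\mathbb E\pi_t\ge1-d^{-c}$. Furthermore
$$\mathbb E\pi_t\pi_{t'}\le\min\Big\{H,\ \exp\Big(N\int Y_tY_{t'}\Big)\Big\}.$$
Bessel's inequality gives $\sum_{t'}(\int Y_tY_{t'})^2\le\lambda^2\int|g|^2Y_t^2\le C/M$. So for each $t$, at most $CMd^{\delta/4}\log^2d$ values of $t'$ have $N\int Y_tY_{t'}>d^{-\delta/8}$. For these $\mathbb E(\pi_t-1)(\pi_{t'}-1)\le2H$, and for all others it is at most $Cd^{-c}$. It follows that
$$\mathbb E\,|\operatorname{av}\omega_t(\pi_t-1)|^2\le Cd^{-c}\tag{4.5}$$
for deterministic $\omega_t\in[0,1]$. Splitting into components and signs extends (4.5) to quaternions with $|\omega_t|\le1$. In particular $\|b\|_1=\operatorname{av}\pi_t\to1$ in probability. Both (4.4) and (4.5) remain valid when points are omitted from the products.

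*Step 2: the values of $h$.* A prime indicates that $z_1$ is omitted. We always have $|\pi_t-\pi_t'|\le|Y_t(z_1)|\pi_t'$, and $\pi_t=\pi_t'(1+Y_t(z_1))$ if $P_t'\le H/2$. With $\vartheta=\operatorname{av}\pi_t'1_{\{P_t'>H/2\}}$ this gives
$$h(z_1)=b'(z_1)+\operatorname{av}(\pi_t'-1)(\Psi_tY_t)(z_1)+(\operatorname{av}\Psi_tY_t-g)(z_1)+O(\vartheta|g(z_1)|).$$
Each term has mean square at most $Cd^{-c}/M$:

- For the first, $\mathbb E\|b'\|_2^2\le H/|\mathcal F|$.
- For the second, condition on $z_1$ and use (4.5).
- The third is covered by assumption 3.
- For the fourth, use $\vartheta^2\le2\vartheta+4(\operatorname{av}\pi_t'-1)^2$ with (4.4) and (4.5).

Therefore
$$\mathbb E\sum_i|h(z_i)|^2\le Cd^{-c}\log d\to0.\tag{4.6}$$

Let $r=d^{-1/2+\delta/8}$. Call a sample point *crowded* if another lies within distance $2r$. Let $U$ be the union of the discs of radius $r$ around the crowded points. If a double prime omits $z_1$ and $z_2$, then
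$$|h(z)|\le|b''(z)|+|g(z)|+C(|g(z_1)|+|g(z_2)|)\operatorname{av}\pi_t''.$$
Square this and integrate over $|z_1-z_2|\le2r$, $|z-z_1|\le r$. Each term depends on only one of $z,z_1,z_2$ and contributes at most $Cr^4/M$ in expectation. Hence
$$d\,\mathbb E\int_U|h|^2\le CdN^2r^4/M\le Cd^{-\delta/2}\log^2d\to0.\tag{4.7}$$

*Step 3: localization of $q$.* Union bounds show that, with probability $1-o(1)$, the sample points are $d^{-2}$-separated and each has fewer than $n_0=\lceil4/\delta\rceil$ others within distance $2r$. Assume this, and let $q$ satisfy (4.3). Then $\|q\|_2\le\sqrt d$.

Take a smooth even $\chi:\mathbb R\to[0,1]$ with $\chi(u)=1$ for $|u|\le1-\delta$ and $\chi(u)=0$ for $|u|\ge1-\delta/2$. Put
$$\Phi(z)=\sum_{k,l}\chi(k/\rho)\chi(l/\rho)\cos kx\cos ly .$$
Then $|\Phi|\le d$, $\Phi(0)\ge cd$ and $\|\Phi\|_2^2\ge cd$. By Poisson summation, $\Phi(z)$ is *negligible* for $|z|\ge r$, meaning $O(d^{-j})$ for every $j$. Summing first over $l$ shows
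$$\tilde q(z):=\sum_t\chi(k/\rho)\chi(l/\rho)\Psi_t(z)q_t=\sum_i\Phi(z-z_i)w_i,\qquad\|\tilde q\|_2^2\le d .$$

We need a crude bound on the $w_i$. Every real-valued $Q\in\Pi_\Lambda$ has $|\sum_iQ(z_i)w_i|\le\sqrt d\,\|Q\|_2$, as one sees by pairing $q$ with $Qa$ for unit $a$. Let $|w_j|$ be maximal and take
$$Q(z)=\Phi(z-z_j)\prod_{i\ne j,\ |z_i-z_j|\le2r}\big(2-\cos(x-x_i)-\cos(y-y_i)\big).$$
Then $|Q(z_j)|\ge cd^{1-4n_0}$, while $Q$ is zero or negligible at the other sample points. Hence $\max|w_i|\le d^C$.

On the disc of radius $r$ around an uncrowded $z_i$, the function $\tilde q$ therefore equals $\Phi(\cdot-z_i)w_i$ up to a negligible error. These discs are disjoint, so the uncrowded points have $\sum|w_i|^2\le C$. Likewise, the sum of $\Phi(\cdot-z_i)w_i$ over the crowded points equals $\tilde q1_U$ up to a negligible error.

Since $h\in\Pi_{\Lambda_\delta}$, we have $h(z_i)=\int\Phi(z-z_i)h(z)\,dz$. Using this at the crowded points, we get
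$$|\langle q,h\rangle|=\Big|\sum_i\langle w_i,h(z_i)\rangle\Big|\le C\Big(\sum_i|h(z_i)|^2\Big)^{1/2}+\Big(d\int_U|h|^2\Big)^{1/2}+o(1)\|h\|_1 .$$
The right side does not depend on $q$. It tends to zero in probability by (4.6), (4.7) and $\|h\|_1\le\|b\|_1+2$. $\square$

### 4.7 Proof of Theorem 3.3

*(a)* We may assume $M\le d^{1-2\delta}$, since otherwise the condition on $N$ is void. Hoeffding's inequality on a $d^2\times d^2$ grid shows that the random sign polynomial $\sigma=f$ has $\|\sigma\|_\infty\le C\sqrt{M\log d}$ with probability $1-o(1)$. Fix such signs. In Lemma 4.7 we then have $\|g\|_\infty^2\le C\|g\|_2^2\log d\to0$.

Take $\lambda=4$, and start with the frequency set $\Lambda_{1/2}$. View $\Psi_t$ as a vector in $\mathbb R^4$. The entries of $4\Psi_t\Psi_t^{\mathsf T}-\mathrm{Id}$ are fixed linear combinations of
$$e^{2i(\alpha kx+\beta ly)},\qquad(\alpha,\beta)\in\{-1,0,1\}^2\setminus\{0\}.$$
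The average of each of these over $\Lambda_{1/2}$ has $L^2$-norm $O(\rho^{-1/2})$. So assumption 3 holds for $\Lambda_{1/2}$.

By the same expansion, $\int Y_t^2-4\|g\|_2^2$ is a fixed combination of Fourier coefficients, at the points $(2\alpha k,2\beta l)$, of products of two components of $g$. These products have squared $L^2$-norm at most $C\|g\|_2^4\log d$. By Bessel's inequality, assumption 2 fails for at most $C\sqrt d\log d$ frequencies.

Let $\mathcal F$ be $\Lambda_{1/2}$ without these frequencies and without $T$. We have removed a fraction $O(d^{-c})$, so assumption 3 persists and $|\mathcal F|\ge d/5$. Assumption 4 follows from the bound on $N$. Lemma 4.7 now excludes (4.3).

*(b)* Suppose first that $\Delta\le\sqrt M\,d^{\delta/2}$. Then $N\le M(\frac12\log\frac dM-\frac\delta2\log d)$. This implies
$$N\le M'\Big(\frac12\log\frac d{M'}-\frac\delta8\log d\Big)\quad\text{whenever }(1-\delta/3)M\le M'\le M.\tag{4.8}$$
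The square $\Lambda_{\delta/8}$ has $n=(1-\delta/8+o(1))\sqrt d$ points on each side. A union of $\min\{\Delta,n\}$ of its cyclic diagonals has at most $\Delta$ points on each line. It has at least $(1-\delta/3)M$ points, because $M\le\Delta\sqrt d$. Choose $M'=\lceil(1-\delta/3)M\rceil$ of them and apply (a) with $\delta/8$.

Now suppose $\Delta>\sqrt M\,d^{\delta/2}$, so that $L=\log(\Delta\sqrt d/M)$. Put $\varepsilon=\delta/8$. Let $m_1$ and $m_2$ be the largest odd integers not exceeding $Md^\varepsilon/\Delta$ and $\Delta d^{-\varepsilon}$, respectively. Both lie between $d^\varepsilon/2$ and $\Delta d^{-\varepsilon}$, and $M'=m_1m_2=(1-o(1))M$. The centered $m_1\times m_2$ rectangle $T$ belongs to $\mathcal T(M,\Delta)$ and has sides $o(\rho)$.

By Hoeffding's inequality there are signs $s_k=s_{-k}$ such that $P(x)=\sum_{|k|<m_1/2}s_k\cos kx$ has $\|P\|_\infty^2\le Cm_1\log d$. Put
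$$Q(y)=\sum_{|l|<m_2/2}\cos ly,\qquad f=\sigma=P(x)Q(y).$$
This polynomial is real-valued and has coefficients $\pm1$ on $T$. We apply Lemma 4.7 with $M'$, $\delta/2$, $\lambda=2$ and
$$\mathcal F=\{(k,l):\rho/4\le|k|\le\rho/2,\ |l|\le m_2d^{-\varepsilon}\}.$$

Assumption 1 holds because $\|g\|_\infty^2\le C\log d/m_1$. Here $Y_t=2g\cos kx\cos ly$, so
$$\int Y_t^2\le2\int g^2(1+\cos2kx)=2\|g\|_2^2,$$
which gives assumption 2. By the symmetry of $\mathcal F$,
$$\operatorname{av}\Psi_tY_t=g\,(1+D(x))(1-\operatorname{av}\sin^2ly),\qquad D(x)=\operatorname{av}\cos2kx .$$
The bound on $P$ gives $\|gD\|_2^2\le C\rho^{-1}\log d\,\|g\|_2^2$. Also $\int Q^2\sin^2ly\,dy=|l|$, so $\|g\sin ly\|_2^2\le d^{-\varepsilon}\|g\|_2^2$. This proves assumption 3. Finally $\log(|\mathcal F|/M')\ge L-\frac\delta4\log d-C$, which gives assumption 4. $\square$

### 4.8 Proof of Theorem 3.4

Put
$$M_1=\min\{d,\lceil(1+\delta/4)M\rceil\},\qquad\Delta=\min\big\{M_1,\sqrt d,\lceil6M_1/\sqrt d+2\log d\rceil\big\}.$$
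This pair is admissible. By Chernoff's inequality, $T\in\mathcal T(M_1,\Delta)$ with probability $1-o(1)$. Since $\Delta\le9\sqrt{M_1}\log d$, we have $L(M_1,\Delta)\le\frac12\log\frac1\tau+o(\log d)$. Condition on $(T,f)$ and apply Theorem 3.1 with $\delta/4$. This gives the first claim.

For the second claim, let $T'=T\cap\Lambda_{\delta/8}$. With probability $1-o(1)$ its size $M'$ lies in the range of (4.8), and the inequality there holds. The proof of Theorem 3.3(a) then excludes (4.3) already for the subset $T'$. $\square$

## 5 Applications

A color image is modeled by a polynomial $f$ whose $\mathbf I$-, $\mathbf J$- and $\mathbf K$-components are the three channels. Suppose its samples carry arbitrary errors of root mean square at most $\zeta$. Let $f^\sharp$ minimize the $\ell_1$-norm among all polynomials that fit the data to this accuracy. Under the assumptions of Theorem 3.1, and with the probability stated there,
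$$\|f-f^\sharp\|_2\le C\log^3d\,\big(2\zeta+M^{-1/2}\|f_{T^c}\|_1\big).$$

The shape of the spectrum can change the sample count by a factor of two. Take $M=\sqrt d$. If the spectrum lies in a square block of $M$ frequencies, or on a diagonal, then $(\frac14+o(1))M\log d$ samples suffice. The thin rectangle of Section 4.7, with $\Delta=M$, needs $(\frac12-o(1))M\log d$. Multiplying that real-valued example on the right by $\mathbf I$ makes it purely imaginary and does not affect recovery.

These conclusions are asymptotic. They concern points drawn from the continuous torus rather than from a pixel grid, and we have not tried to make $d_0$ or $C_\delta$ small.
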